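# The Capacity Curve: Comparing Arbitrary Local Privacy Budgets Across All Estimation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, when one population of locally private users can replace another. To budgets $\varepsilon_1,\dots,\varepsilon_n\in(0,\infty]$ we attach the curve
$$N(k)=\sum_i\min\{(e^{\varepsilon_i}-1)^2e^{-\varepsilon_i},\,k\},\qquad k\ge1.$$
If one population's curve exceeds another's by a universal factor, then it does as well on every non-interactive testing problem and every estimation problem with Hilbert-space loss. This holds at every confidence level, up to a constant in the error, and needs no shared randomness. For arbitrary metric losses it holds up to logarithmic factors. Conversely, for large populations each point of the curve is the sample complexity threshold of some problem.

These results cannot be proved by simulating one population's messages with the other's. For large $\varepsilon$, simulating one user can require $\Omega(e^{2\varepsilon}/\varepsilon)$ users of budget one, whereas we show that $O(e^\varepsilon)$ suffice for inference. We instead reconstruct the missing messages as a signed measure.

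## 1 Introduction

Under local differential privacy (LDP), users randomize their own data, so each can choose how much to reveal. The analyst then needs to know what the resulting list of budgets is worth. Aliakbarpour, Fallah, Roy and Stevens [1] studied this question for mean estimation and distribution learning, with high-probability guarantees and all $\varepsilon_i\le1$. In each of their bounds, the budgets enter only through $\sum_i\varepsilon_i^2$.

One would like a law of this kind that covers every estimation problem and also the larger budgets used in practice. Two obstacles stand in the way.

1. *Large budgets have no common currency.* Compare $n$ users of budget $1$ with $n/t$ users of budget $2\log t$. The first group is better by a factor of order $t$ for estimating the bias of a nearly fair coin. The second is better by the same factor for learning a distribution on $t^2$ symbols [25]. No single effective sample size describes both problems.

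2. *Simulation gives the wrong answer.* The usual way to compare two models on all problems is to generate the messages of one from the messages of the other. For large budgets, we show that this can cost almost the square of the correct number of users.

In this work we overcome both obstacles. The right invariant is a curve, and it can be read off from randomized response on a single bit. Up to constants, a population that is better at estimating the frequency of one attribute, however rare, is better at every estimation problem in the framework of [1].

### 1.1 Problem Formulation

**Definition 1 (LDP [14]).** A channel $Q$ assigns a distribution $Q_x$ over messages to each input $x\in\mathcal X$. It is $\varepsilon$-LDP if $Q_x\le e^\varepsilon Q_{x'}$ for all $x,x'$. The budget $\varepsilon=\infty$ imposes no constraint.

A *profile* is a finite list $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ of budgets in $(0,\infty]$. In an $\boldsymbol\varepsilon$-protocol, users hold i.i.d. samples from an unknown distribution $P$. User $i$ sends one message through an $\varepsilon_i$-LDP channel, independently of the others, and the server applies an estimator to the transcript.

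Message spaces are standard Borel. The server may toss coins, which we count as part of the transcript. A *problem* is a family $\mathcal P$ of distributions together with a parameter $\theta(P)$. We assume nothing about either.

**Definition 2 (Capacity curve).** The *capacity* of a budget is $\kappa(\varepsilon)=(e^\varepsilon-1)^2/e^\varepsilon$, with $\kappa(\infty)=\infty$. The *capacity curve* of a profile is
$$N_{\boldsymbol\varepsilon}(k)=\sum_{i=1}^n\min\{\kappa(\varepsilon_i),k\},\qquad k\ge1 .$$

Debiased randomized response on a $\mathrm{Bernoulli}(p)$ bit has variance $p(1-p)+1/\kappa(\varepsilon)$. So, up to constants, $1/N_{\boldsymbol\varepsilon}(k)$ is the variance of the best weighted average of such reports at $p=1/(2k)$. If all $\varepsilon_i\le1$, the whole curve lies between $\sum_i\varepsilon_i^2$ and $1.1\sum_i\varepsilon_i^2$.

### 1.2 Our Contributions

**A comparison theorem for all problems.** The main result says that the curve is sufficient for comparing profiles.

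**Theorem 1 (Informal version of Theorems 6 and 7).** *Suppose $N_{\boldsymbol\varepsilon'}(k)\ge C\,N_{\boldsymbol\varepsilon}(k)$ for all $k\ge1$, and let $\beta\le1/3$. If an $\boldsymbol\varepsilon$-protocol estimates a Hilbert-space parameter to error $r$ with probability $1-\beta$, then some $\boldsymbol\varepsilon'$-protocol estimates it to error $O(r)$ with probability $1-\beta$. In a general metric space, the same holds for finite budgets up to logarithmic factors.*

The first statement covers $\ell_2$, $L_2$, Hellinger and total variation losses, as well as testing and exact recovery. Its constants do not depend on the dimension, the budgets or $\beta$.

**A matching converse.** No part of the curve can be ignored.

**Theorem 2 (Informal version of Theorem 8 and Corollary 9).** *For large $m$, the number of copies of $\boldsymbol\varepsilon'$ needed to replace $m$ copies of $\boldsymbol\varepsilon$ on every problem is*
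$$\Theta\Big(m\cdot\sup_{k\ge1}\frac{N_{\boldsymbol\varepsilon}(k)}{N_{\boldsymbol\varepsilon'}(k)}\Big).$$

**Inference is cheaper than simulation.** The restriction to testing and estimation is essential.

**Theorem 3 (Informal version of Theorem 10).** *For large $\varepsilon$, one user of budget $\varepsilon$ solves a search task that requires $\Omega(e^{2\varepsilon}/\varepsilon)$ users of budget $1$.*

Section 4 draws two consequences. First, every minimax quantile lower bound proved for budget $1$ extends to all finite profiles, with $\sum_i\kappa(\varepsilon_i)$ in place of the number of users. Second, on $d$ symbols, an estimator that uses $m$ non-private samples and tolerates mixing with the uniform distribution becomes private with $O(dm/\varepsilon^2)$ users of budget $\varepsilon\le1$.

### 1.3 Minimax Quantiles

We use the LDP minimax quantile of [1], which adapts a notion of Ma, Verchand and Samworth [15]. For $\theta$ with values in a separable Hilbert space $\mathbb H$,
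$$\mathcal M(\beta,\mathcal P,\boldsymbol\varepsilon)=\inf_{\boldsymbol\varepsilon\text{-protocols}}\ \sup_{P\in\mathcal P}\ \inf\big\{t\ge0:\ \Pr\nolimits_P[\|\hat\theta-\theta(P)\|^2\le t]\ge1-\beta\big\}.$$

All our results also hold if protocols may use a discrete shared seed. The constructions are then applied for each value of the seed, and the lower bounds are proved conditionally on it.

### 1.4 Notation

We write $\nu(f)=\int f\,d\nu$, and $QP$ for the law of the output of $Q$ on an input drawn from $P$. We abbreviate $\kappa_i=\kappa(\varepsilon_i)$ and $\kappa_j'=\kappa(\varepsilon_j')$. Inequalities between curves are meant for all $k\ge1$. The profile $m\cdot\boldsymbol\varepsilon$ consists of $m$ copies of $\boldsymbol\varepsilon$, and $\mathbf 1_n$ consists of $n$ users of budget $1$. The letter $C$ denotes universal constants.

### 1.5 Related Works

**Individual problems.** Heterogeneous local budgets were studied for mean estimation in [11] and, with high probability, in [1]. For equal budgets, the factor $\varepsilon^2$ goes back to [9], and large budgets are treated in [6, 10, 19, 25]. The quantity $\kappa$ appears in the contraction inequalities of Asoodeh and Zhang [4]. These works give rates for particular problems or general lower-bound tools. They do not transfer an arbitrary estimator between profiles. In the central model, Cyffers and Ziani [8] bound the gain from personalized budgets for mean estimation and leave broader tasks open.

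**General reductions.** The closest earlier results use simulation. The equivalence of LDP with statistical queries [14] changes budgets at a polynomial cost. Joseph, Mao and Roth [13], building on Braverman and Mao [7], prove $1/\varepsilon^2$ scaling for sequentially interactive problems that come from two-party communication, with $\varepsilon=O(1)$. Acharya, Canonne and Tyagi [2] simulate samples from bandwidth-limited users and then run any estimator on them.

**Techniques.** Our comparison of second moments is related to the "less noisy" order on channels, its $\chi^2$ characterization [16] and its tensorization [20]. Our treatment of small budgets parallels the domination of noisy channels by erasure channels in [20]. The randomizer combines the privacy blanket of [5] with subset selection [24, 25]. We also use the rounding method of Shmoys and Tardos [22], the exponential shifts of Miller, Peng and Xu [18], and partitions with small padding probability as in Mendel and Naor [17].

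## 2 Replacing One Population by Another

An ordinary simulation assigns to each new transcript a probability distribution over old transcripts. We drop positivity and control second moments instead.

**Definition 3 (Signed simulation).** Let $Y$ and $Z$ be the transcripts of two collections of channels. A *signed simulation of $Y$ from $Z$ with loss $\lambda$* is a measurable family $\Gamma_z$ of finite signed measures on the range of $Y$. Each has total mass one, none depends on $P$, and
$$\mathbb E_P\big[\Gamma_Z(f)^2\big]\le\lambda\,\mathbb E_P\big[f(Y)^2\big]\tag{1}$$
for every $P$ and every bounded measurable $f$.

Summing over an orthonormal basis extends (1) to bounded $f$ with values in a separable Hilbert space. Two consequences are immediate.

- If $\hat\theta$ is a bounded estimator, then $\Gamma_Z(\hat\theta)$ has at most $\lambda$ times its mean squared error at every $P$. To see this, take $f=\hat\theta-\theta(P)$.
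- If a test accepts on the set $A$, then accepting when $\Gamma_Z(A)>1/2$ multiplies each error probability by at most $4\lambda$.

### 2.1 Replacing a Single User

Let $Q$ be $\varepsilon$-LDP with $\varepsilon<\infty$, and put $K=e^\varepsilon$. The essential infimum of the measures $Q_x$ is a measure $b$ with $b\le Q_x\le Kb$. Let $\gamma$ be its total mass and let $\mu=b/\gamma$. Then
$$\frac{dQ_x}{d\mu}=\gamma\big(1+(K-1)u_x\big),\qquad 0\le u_x\le1.\tag{2}$$
Integrating shows that $p=\mu(u_x)$ does not depend on $x$, and that $\gamma=1/(1+(K-1)p)$. If $p=0$, the channel is constant and the server can use $\mu$ itself. We therefore assume $p>0$.

> **Algorithm 1: Standing in for $Q$ with a finite budget $\eta$**
>
> 1. Set $H=e^\eta$, $\ t=\lceil 1/(2pH)\rceil$ and $D=H-(H-1)(1-p)^t$.
> 2. A user with input $x$ sends $(Y_1,\dots,Y_t)$, drawn with the following density with respect to $\mu^{\otimes t}$:
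> $$\frac1D\Big(H-(H-1)\prod_{j=1}^t\big(1-u_x(y_j)\big)\Big).$$
> 3. The server forms the signed measure
> $$\xi=\mu+\frac1a\sum_{j=1}^t(\delta_{Y_j}-\mu),\qquad a=\frac{t(H-1)(1-p)^{t-1}}{D\gamma(K-1)} .$$

**Lemma 4.** *Algorithm 1 is $\eta$-LDP, and $\xi$ has total mass one. For every $P$ and every bounded $h$,*
$$\mathbb E_P\,\xi(h)=QP(h),\qquad \operatorname{Var}_P\xi(h)\le\big(18+12e^{\eta-\varepsilon}\big)\frac{\kappa(\varepsilon)}{\kappa(\eta)}\operatorname{Var}_{QP}(h).$$

### 2.2 Replacing a Population

**Theorem 5.** *Let $m\ge1$ be an integer and suppose $N_{\boldsymbol\varepsilon'}\ge10^4\,m\,N_{\boldsymbol\varepsilon}$. Fix any $\boldsymbol\varepsilon$-LDP channels, with transcript $Y$. Then there are $\boldsymbol\varepsilon'$-LDP channels and $m$ disjoint groups of the new users such that each group's transcript gives a signed simulation of $Y$ with loss $2$.*

*Proof Sketch.* Old users of capacity below one are first replaced by a pool of users of capacity one. Each pool member stands in for a randomly chosen old user. Poissonization makes the resulting signed measures independent.

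Every remaining old user then receives a team of new users. By Lemma 4, a team $J$ suffices for user $i$ once $\sum_{j\in J}\min\{\kappa_j',\kappa_i\}\ge30\kappa_i$. Forming disjoint teams is an assignment problem. Its dual prices are within a factor of two of a concave function, and such a function is a mixture of the functions $\min\{\cdot,k\}$. This is how the curve arises. Finally, (1) tensorizes, so the loss does not grow with the number of users. ∎

## 3 High-Probability Estimation

### 3.1 Upper Bounds for Hilbert-Space Losses

**Theorem 6.** *There are universal constants $C_0,C_1$ with the following property. If $N_{\boldsymbol\varepsilon'}\ge C_0N_{\boldsymbol\varepsilon}$, then for every problem with parameter in a separable Hilbert space and every $\beta\in(0,1/3]$,*
$$\mathcal M(\beta,\mathcal P,\boldsymbol\varepsilon')\le C_1\,\mathcal M(\beta,\mathcal P,\boldsymbol\varepsilon).$$

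*Proof Sketch.* The natural estimator $\Gamma_Z(\hat\theta)$ is not enough, because (1) gives only Chebyshev tails. Instead, we score each candidate $a$ by the signed mass that $\Gamma_Z$ places on estimates near $a$. One score is reliable with high probability, but a union bound over candidates would cost the dimension.

We therefore measure nearness by a majority polynomial of a Gaussian kernel. The scores of all distant candidates are then bounded by a few Hilbert-space norms, each of which has second moment exponentially small in the degree. ∎

The square root of the $L_1$ distance embeds isometrically in Hilbert space [21]. So Theorem 6 also applies to total variation loss, after rounding the output to an almost nearest parameter.

### 3.2 Upper Bounds for General Metrics

**Theorem 7.** *Let $\theta$ take values in any separable metric space. Let all $\varepsilon_i$ be finite, and put*
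$$T=\Big\lceil\log_2\Big(2+\sum_i\log_2(1+\kappa_i)\Big)\Big\rceil=O\Big(\log\big(2+\textstyle\sum_i\varepsilon_i\big)\Big).$$
*Let $r>0$ and $\beta\in(0,1/3]$. Suppose an $\boldsymbol\varepsilon$-protocol has error at most $r$ with probability at least $1-\beta$ for every $P\in\mathcal P$. If $N_{\boldsymbol\varepsilon'}\ge C\,T\log(2T)\,N_{\boldsymbol\varepsilon}$, then some $\boldsymbol\varepsilon'$-protocol has error at most $32Tr$ with probability at least $1-\beta$ for every $P\in\mathcal P$.*

The estimator keeps a list of candidates. Each independent signed simulation reduces the list to about the square root of its size.

### 3.3 Lower Bounds

For each $k$, learning a noisy parity on about $\log_2k$ bits depends on the profile only through $N_{\boldsymbol\varepsilon}(k)$.

**Theorem 8.** *There is a universal constant $C_2$ such that, for all $k\ge1$ and $v\ge k\log(2k)$, some problem $\mathcal P$ satisfies the following for every profile $\boldsymbol\varepsilon$:*

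- *If $N_{\boldsymbol\varepsilon}(k)\ge C_2v$, then $\mathcal M(1/3,\mathcal P,\boldsymbol\varepsilon)=0$.*
- *If $N_{\boldsymbol\varepsilon}(k)\le v/4$, then $\mathcal M(1/3,\mathcal P,\boldsymbol\varepsilon)\ge1/2$.*

Define the *exchange rate* $R(\boldsymbol\varepsilon,\boldsymbol\varepsilon')$ as the infimum of all $R>0$ such that, for all sufficiently large $m$,
$$\mathcal M(\beta,\mathcal P,\lceil Rm\rceil\cdot\boldsymbol\varepsilon')\le C_1\,\mathcal M(\beta,\mathcal P,m\cdot\boldsymbol\varepsilon)$$
holds for every problem and every $\beta\le1/3$.

**Corollary 9.** *For any two profiles,*
$$\frac1{4C_2}\sup_{k\ge1}\frac{N_{\boldsymbol\varepsilon}(k)}{N_{\boldsymbol\varepsilon'}(k)}\le R(\boldsymbol\varepsilon,\boldsymbol\varepsilon')\le C_0\sup_{k\ge1}\frac{N_{\boldsymbol\varepsilon}(k)}{N_{\boldsymbol\varepsilon'}(k)}.$$

The next result shows that negative weights are necessary in Theorem 5. For $\sigma\in\{\pm1\}^d$, let $P_\sigma$ be uniform on $\{(j,\sigma_j):j\in[d]\}$. The task is to output a point in the support of $P_\sigma$.

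**Theorem 10.** *One user with $e^\varepsilon=2d+1$ solves this task with probability $3/4$. No protocol with $n\le d^2/(50\log(2d))$ users of budget $1$ solves it with probability $2/3$ for all $\sigma$.*

In particular, that many users cannot reproduce the single user's message to within total variation distance $1/12$. By Theorem 5, $O(d)$ of them give a signed simulation of it.

## 4 Consequences

The first consequence reduces heterogeneous questions to questions about budget $1$.

**Corollary 11.** *Fix a problem with Hilbert-space loss and $\beta\le1/3$. For every profile of finite budgets,*
$$\mathcal M(\beta,\mathcal P,\boldsymbol\varepsilon)\ge C_1^{-1}\mathcal M(\beta,\mathcal P,\mathbf 1_{n_+}),\qquad n_+=\Big\lceil C_0\sum_i\kappa_i\Big\rceil.$$
*If all $\varepsilon_i\le1$, then also*
$$\mathcal M(\beta,\mathcal P,\boldsymbol\varepsilon)\le C_1\mathcal M(\beta,\mathcal P,\mathbf 1_{n_-}),\qquad n_-=\Big\lfloor\frac1{2C_0}\sum_i\varepsilon_i^2\Big\rfloor.$$

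*Proof.* The curve of $\mathbf 1_n$ lies between $n$ and $2n$. Apply Theorem 6. ∎

So the dependence on $\sum_i\varepsilon_i^2$ found in [1] holds for every problem covered by their definition of the minimax quantile.

The second consequence is a locally private counterpart of the simulate-and-infer method of [2]. Let $U$ be the uniform distribution on $[d]$.

**Corollary 12.** *Let $\mathcal X=[d]$ and $\beta\le1/3$. Suppose a Hilbert-space parameter $\theta(P)$ can be estimated to error $r$ with probability $1-\beta$ from $m$ samples of $(P+U)/2$. Then $\mathcal M(\beta,\mathcal P,\boldsymbol\varepsilon)\le C_1r^2$ whenever $N_{\boldsymbol\varepsilon}(d)\ge C_0dm$.*

*Proof.* A sample of $(P+U)/2$ is the message of a user with $e^\varepsilon=d+1$, whose capacity is at most $d$. The curve of $m$ such users is at most $m\min\{d,k\}$. Every curve satisfies $N_{\boldsymbol\varepsilon}(k)\ge N_{\boldsymbol\varepsilon}(d)\min\{d,k\}/d$. Apply Theorem 6. ∎

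For example, fix a constant accuracy and confidence. Then $N_{\boldsymbol\varepsilon}(d)$ of order $d^{3/2}$ suffices for uniformity testing, which recovers the private-coin rate of [3]. By [23], order $d^2/\log d$ suffices to estimate the distance to uniformity.

The two corollaries also combine. Suppose a problem is solvable from $m$ such samples and requires $\Omega(dm)$ users of budget $1$. Then its threshold is $\sum_i\kappa_i=\Theta(dm)$ for every profile with capacities at most $d$, up to constants in the accuracy.

## 5 Conclusion

For non-interactive testing and Hilbert-space estimation, the capacity curve determines the value of a list of local privacy budgets, at all privacy and confidence levels.

Several questions remain. We do not know whether the logarithmic losses in Theorem 7 are necessary. The converse applies where $N_{\boldsymbol\varepsilon}(k)$ is at least of order $k\log(2k)$, so a few users with very large budgets may be worth less than the curve suggests. Our constants are large, and the estimators need not be efficient. Finally, the method does not cover interactive protocols, where the server needs an actual message in order to choose its next query.

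## A Background Results

**Fact A.1.** *If $\ell=d\nu/d\nu'$ lies in $[e^{-\varepsilon},e^\varepsilon]$, then $\chi^2(\nu\|\nu')\le\kappa(\varepsilon)$. In particular, $\chi^2(QP\|QP')\le\kappa(\varepsilon)$ for every $\varepsilon$-LDP channel $Q$.*

*Proof.* Expand $\mathbb E_{\nu'}[(e^\varepsilon-\ell)(\ell-e^{-\varepsilon})]\ge0$ and use $\mathbb E_{\nu'}\ell=1$. ∎

**Fact A.2 (Metric median; see [12]).** *Suppose $m$ independent estimates each have error at most $r$ with probability at least $1-\beta$, where $\beta\le1/3$. Then they can be combined into an estimate with error at most $3r$ with probability at least $1-\beta^{m/20}$.*

*Proof.* Output an estimate that is within $2r$ of more than half of the estimates. If more than half are within $r$ of the truth, such an estimate exists, and any such estimate has error at most $3r$. By the Chernoff bound, this event fails with probability at most $(4\beta(1-\beta))^{m/2}$. Finally, $4\beta(1-\beta)\le\beta^{1/10}$ for $\beta\le1/3$. ∎

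**Fact A.3 ([21]).** *For a separable Hilbert space $\mathbb H$ and $R>0$, there is a map $\psi$ from $\mathbb H$ to a separable Hilbert space with $\langle\psi(a),\psi(z)\rangle=\exp(-\|a-z\|^2/(2R^2))$.*

**Fact A.4.** *Signed simulations have two closure properties.*

1. *Suppose $Y_1,\dots,Y_n$ are independent and $Z_1,\dots,Z_n$ are independent. If $\Gamma^i$ simulates $Y_i$ from $Z_i$ with loss $\lambda_i$, then $\bigotimes_i\Gamma^i$ simulates $(Y_i)_i$ from $(Z_i)_i$ with loss $\prod_i\lambda_i$.*
2. *Suppose $\Gamma$ simulates $Y$ from $Z$ and has uniformly bounded total variation, and $\Gamma'$ simulates $Z$ from $Z'$. Then their composition simulates $Y$ from $Z'$, and the losses multiply.*

*Proof.* For the first claim it suffices to take $n=2$. Apply (1) with $Z_2$ fixed, and then with $Y_1$ fixed:
$$\mathbb E\big[(\Gamma^1_{Z_1}\otimes\Gamma^2_{Z_2})(f)^2\big]\le\lambda_1\mathbb E\big[\Gamma^2_{Z_2}(f(Y_1,\cdot))^2\big]\le\lambda_1\lambda_2\,\mathbb E f(Y_1,Y_2)^2 .$$
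For the second claim, apply (1) for $\Gamma'$ to the bounded function $z\mapsto\Gamma_z(f)$. ∎

## B Missing Proofs from Section 2

### B.1 Proof of Lemma 4

*Privacy.* The density in Algorithm 1 integrates to one because $\mu(u_x)=p$. It lies in $[1/D,H/D]$, and $D$ does not depend on $x$. So the channel is $\eta$-LDP. The total mass of $\xi$ is one by construction.

*Mean.* Integrating out the other coordinates shows that each $Y_j$ has $\mu$-density
$$1+\frac{(H-1)(1-p)^{t-1}}D\,(u_x-p).$$
By (2), $Q_x$ has $\mu$-density $1+\gamma(K-1)(u_x-p)$. The choice of $a$ therefore gives $\mathbb E[\xi\mid x]=Q_x$. Now average over $x\sim P$.

*Variance.* The choice of $t$ gives $(t-1)p\le1/(2H)$ and $Htp\ge1/2$. Together with the formula for $\gamma$, this yields
$$(1-p)^{t-1}\ge\tfrac12,\qquad D\le1+Htp\le3Htp,\qquad\gamma p\le1/K.\tag{3}$$

Adding a constant to $h$ changes neither variance, so assume $QP(h)=0$. Let $G=\sum_jh(Y_j)-(t-1)\mu(h)$. Then $\xi(h)-G/a$ is a constant. Under $\mu^{\otimes t}$,
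$$\mathbb E\,G^2\le t\,\mu(h^2),\qquad\mathbb E\big[u_x(Y_1)G^2\big]=\mu(u_xh^2)+p(t-1)\operatorname{Var}_\mu(h).$$
The second identity follows by writing $G=h(Y_1)+\sum_{j\ge2}(h(Y_j)-\mu(h))$.

The density of the message is at most $(1+H\sum_ju_x(y_j))/D$. Hence
$$\mathbb E[G^2\mid x]\le\frac tD\Big(\frac32\,\mu(h^2)+H\mu(u_xh^2)\Big)\le\frac t{D\gamma}\Big(\frac32+\frac HK\Big)Q_x(h^2).$$
The last step uses $\gamma\mu\le Q_x$ and $\gamma Ku_x\mu\le Q_x$, both of which follow from (2).

Average over $x\sim P$, divide by $a^2$, and apply (3):
$$\operatorname{Var}_P\xi(h)\le4\Big(\frac32+\frac HK\Big)\frac{D\gamma}t\,\frac{(K-1)^2}{(H-1)^2}\,QP(h^2)\le12\Big(\frac32+\frac HK\Big)\frac{(K-1)^2/K}{(H-1)^2/H}\,QP(h^2).$$
This is the claimed bound. ∎

### B.2 Proof of Theorem 5

We first show how to form the teams.

**Lemma B.1.** *Suppose $1\le\kappa_i<\infty$ for all $i$, and $N_{\boldsymbol\varepsilon'}\ge62N_{\boldsymbol\varepsilon}$. Then there are disjoint sets $J_i$ of new users with $\sum_{j\in J_i}\min\{\kappa_j',\kappa_i\}\ge30\kappa_i$.*

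*Proof.* Put $v_{ij}=\min\{\kappa_j'/\kappa_i,1\}$. A fractional assignment is an array $x_{ij}\ge0$ with $\sum_ix_{ij}\le1$ for each $j$. By the minimax theorem,
$$\max_x\min_i\sum_jx_{ij}v_{ij}=\min_y\sum_jg_y(\kappa_j'),\qquad g_y(z)=\max_i\,y_i\min\{z/\kappa_i,1\},$$
where $y$ ranges over probability vectors.

Fix $y$, write $g=g_y$, and let $\bar g$ be the least concave majorant of $g$. The function $g$ is nondecreasing and $g(z)/z$ is nonincreasing. So $g(z)\le g(z_0)(1+z/z_0)$ for all $z\ge0$ and $z_0>0$. Evaluating this affine majorant at $z_0$ gives $\bar g\le2g$.

Moreover, $g(z)\le g(1)z$ with equality on $[0,1]$, and $g$ is piecewise linear and eventually constant. Hence $\bar g$ is linear on $[0,1]$ and eventually constant. It is therefore a nonnegative combination of functions $\min\{z,k\}$ with $k\ge1$. The assumption on the curves now gives
$$\sum_jg(\kappa_j')\ge\frac12\sum_j\bar g(\kappa_j')\ge31\sum_i\bar g(\kappa_i)\ge31\sum_iy_i=31.$$
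So some fractional assignment gives every $i$ value at least $31$.

We round it as in [22]. For each $i$, lay the masses $x_{ij}$ end to end in decreasing order of $v_{ij}$. Cut them into consecutive slots of mass one, the last possibly incomplete. Each new user has total mass at most one. By Hall's theorem, the complete slots can be matched to distinct users who appear in them.

The user matched to a slot has value at least the total fractional value of the next slot of the same $i$. So $i$ loses at most the value of its first slot, which is at most $1$. ∎

*Proof of Theorem 5.* The old server's coins are simply tossed again by the new server, independently for each group.

*Step 0: infinite budgets.* Let $n_\infty$ be the number of old users with infinite budget. Dividing the assumption by $k$ and letting $k\to\infty$ shows that at least $mn_\infty$ new users have infinite budget. Let $mn_\infty$ of them run the corresponding old channels unchanged. Removing these users subtracts $mn_\infty k$ from $N_{\boldsymbol\varepsilon'}(k)$ and $n_\infty k$ from $N_{\boldsymbol\varepsilon}(k)$, which preserves the assumption. By Fact A.4, we may assume that all old budgets are finite.

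*Step 1: pooling small budgets.* Let $I=\{i:\kappa_i<1\}$ and $S=\sum_{i\in I}\kappa_i$. If $I$ is empty, skip this step. Let $\eta$ satisfy $\kappa(\eta)=1$, so that $e^\eta<2.62$.

A *pool user* picks $i\in I$ with probability $\kappa_i/S$. She sends $i$ together with the output of Algorithm 1 for the old channel $Q_i$ at budget $\eta$. This is an $\eta$-LDP channel.

Let $\nu_i$ be the output law of $Q_i$ on some fixed input. By Cauchy–Schwarz and Fact A.1,
$$(Q_iP(h)-\nu_i(h))^2\le\kappa_i\operatorname{Var}_{Q_iP}(h).$$
Combined with Lemma 4, this shows that a report labelled $i$ satisfies
$$\mathbb E\big[(\xi(h)-\nu_i(h))^2\big]\le51\,\kappa_i\operatorname{Var}_{Q_iP}(h).\tag{4}$$

Suppose first that there are $\tau\sim\mathrm{Poisson}(51S)$ pool users. The lists of reports with different labels are then independent, and list $i$ has $\mathrm{Poisson}(51\kappa_i)$ entries. Define
$$\Gamma^i=\nu_i+\frac1{51\kappa_i}\sum_{\text{reports labelled }i}(\xi-\nu_i).$$
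This measure has total mass one and mean $Q_iP$. By (4) and the variance formula for a compound Poisson sum, $\operatorname{Var}\Gamma^i(h)\le\operatorname{Var}_{Q_iP}(h)$. Thus $\mathbb E\,\Gamma^i(h)^2\le Q_iP(h^2)$. By Fact A.4, the product $\Gamma^{(\tau)}=\bigotimes_{i\in I}\Gamma^i$ has loss $1$.

Now use only $m_0=\lfloor102S\rfloor$ pool users. By Markov's inequality, $\Pr[\tau\le m_0]\ge1/2$. Compute $\Gamma^{(\tau)}$ from the first $\tau$ reports, and let $\Gamma$ be its average over the law of $\tau$ conditioned on $\tau\le m_0$. By Jensen's inequality,
$$\mathbb E\,\Gamma(f)^2\le\mathbb E\big[\Gamma^{(\tau)}(f)^2\,\big|\,\tau\le m_0\big]\le2\,\mathbb E f\big((Y_i)_{i\in I}\big)^2 .$$
The total variation of $\Gamma$ is uniformly bounded.

The pool and the old users outside $I$ form an *intermediate population*. It simulates $Y$ with loss $2$, all its capacities are at least one, and its curve is at most $102N_{\boldsymbol\varepsilon}$.

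*Step 2: teams.* Since $62\cdot102\le10^4$, Lemma B.1 applies to $m$ copies of the intermediate population. Consider one intermediate user, with channel $Q$, budget $\varepsilon$ and team $J$. Each $j\in J$ runs Algorithm 1 for $Q$ with budget $\eta_j=\min\{\varepsilon_j',\varepsilon\}$. The server forms
$$\hat Q=\frac{\sum_{j\in J}\kappa(\eta_j)\,\xi_j}{\sum_{j\in J}\kappa(\eta_j)} .$$
By Lemma 4, $\hat Q$ has total mass one and mean $QP$, and
$$\operatorname{Var}\hat Q(h)\le\frac{30\,\kappa(\varepsilon)}{\sum_{j\in J}\kappa(\eta_j)}\operatorname{Var}_{QP}(h)\le\operatorname{Var}_{QP}(h).$$
So each team simulates its user with loss $1$.

The teams serving one copy of the intermediate population form a group. By Fact A.4, each group simulates that copy with loss $1$, and hence simulates $Y$ with loss $2$. ∎

## C Missing Proofs from Section 3

### C.1 Proof of Theorem 6

Take any $r>0$ with $r^2>\mathcal M(\beta,\mathcal P,\boldsymbol\varepsilon)$, and let $L=\lceil\log_2(1/\beta)\rceil\le2\log_2(1/\beta)$. By Fact A.2, the profile $700\cdot\boldsymbol\varepsilon$ admits an estimator $\hat\theta$ with
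$$\Pr\nolimits_P\big[\|\hat\theta-\theta(P)\|>3r\big]\le\beta_0:=\beta^{35}\le384^{-2L}\quad\text{for all }P\in\mathcal P.$$

Set $C_0=700\cdot10^4$ and apply Theorem 5 to this protocol. Let $\nu$ be the image of $\Gamma_Z$ under $\hat\theta$. It is a finite signed measure on $\mathbb H$ with total mass one, and the new server knows it. For every bounded $F$ with values in a separable Hilbert space,
$$\mathbb E_P\|\nu(F)\|^2\le2\,\mathbb E_P\|F(\hat\theta)\|^2.\tag{5}$$

*The estimator.* Let $\delta=1/128$, and take $\psi$ from Fact A.3 with $R=3r/\delta$. Define the majority polynomial
$$\pi(u)=\sum_{j=L}^{2L-1}\binom{2L-1}ju^j(1-u)^{2L-1-j}=\sum_{j=L}^{2L-1}c_ju^j .$$
It satisfies $1-\pi(u)=\pi(1-u)$ and $\sum_j|c_j|\le8^L$. The score of a point $a\in\mathbb H$ is
$$s(a)=\int\pi\big(\langle\psi(a),\psi(z)\rangle\big)\,\nu(dz),$$
which is continuous in $a$. The server outputs the first point of a fixed dense sequence whose score exceeds $1/2$. If there is none, it outputs $0$.

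*Bounding all scores at once.* Fix $P$ and write $\theta=\theta(P)$. For the analysis, define
$$F(z)=\big(\psi(z)-\psi(\theta),\ \delta\big),\qquad\Xi=\sum_{j=L}^{2L-1}|c_j|\,2^{j/2}\,\big\|\nu(F^{\otimes j})\big\| .$$

Call $a$ *far* if $\langle\psi(a),\psi(\theta)\rangle\le\delta$. For far $a$, the vector
$$w_a=\big(\psi(a),\ \langle\psi(a),\psi(\theta)\rangle/\delta\big)$$
has norm at most $\sqrt2$, and $\langle\psi(a),\psi(z)\rangle=\langle w_a,F(z)\rangle$. Therefore, for every far $a$,
$$|s(a)|=\Big|\sum_jc_j\big\langle w_a^{\otimes j},\nu(F^{\otimes j})\big\rangle\Big|\le\Xi .$$

Similarly, $1-\langle\psi(\theta),\psi(z)\rangle=\langle w,F(z)\rangle$ for the unit vector $w=(-\psi(\theta),0)$. Since $\nu$ has total mass one,
$$|1-s(\theta)|=\Big|\int\pi\big(\langle w,F(z)\rangle\big)\,\nu(dz)\Big|\le\Xi .$$

If $\Xi<1/2$, then some point of the dense sequence has score above $1/2$, and no far point does. The output then lies within $R\sqrt{2\log(1/\delta)}\le1200r$ of $\theta$.

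*Failure probability.* We have
$$\|\psi(z)-\psi(\theta)\|^2\le\min\{2,\ \|z-\theta\|^2/R^2\}.$$
So $\|F(z)\|^2\le2\delta^2$ when $\|z-\theta\|\le3r$, and $\|F(z)\|^2\le3$ always. By (5),
$$\mathbb E\big\|\nu(F^{\otimes j})\big\|^2\le2\big((2\delta^2)^j+3^j\beta_0\big).$$
Since $L\le j\le2L$, the triangle inequality in $L^2$ gives
$$(\mathbb E\,\Xi^2)^{1/2}\le\sqrt2\cdot8^L\big((2\delta)^L+6^L\sqrt{\beta_0}\big)\le2\sqrt2\cdot8^{-L}.$$
Hence $\Pr[\Xi\ge1/2]\le32\cdot64^{-L}\le2^{-L}\le\beta$. The theorem follows with $C_1=1200^2$. ∎

### C.2 Proof of Theorem 7

Write $\operatorname{dist}$ for the metric and $B(a,r)$ for closed balls.

*An initial list.* Fix $P_0\in\mathcal P$. By Cauchy–Schwarz and Fact A.1, for each $P\in\mathcal P$ the event $\{\hat\theta\in B(\theta(P),r)\}$ has probability at least $(2/3)^2/\prod_i(1+\kappa_i)$ under $P_0$. These events are disjoint for parameters more than $2r$ apart. So a maximal set $\mathcal L_0$ of parameters with pairwise distances above $2r$ satisfies
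$$|\mathcal L_0|\le\tfrac94\prod_i(1+\kappa_i)\le2^{2^T}.$$
Every parameter is within $2r$ of $\mathcal L_0$.

*Parameters.* Put
$$\delta=\frac\beta{4T},\qquad M_*=\frac{576}{\delta^4},\qquad M_j=2^{2^{T-j}}M_*,\qquad\beta_0=\frac\delta{16M_*},\qquad r_1=3r.$$
Then $|\mathcal L_0|\le M_0$, $\ M_{j+1}=24\sqrt{M_j}/\delta^2$ and $M_T=2M_*$.

By Fact A.2, $O(\log(2T))$ copies of the old protocol give an estimator $\tilde\theta$ with error at most $r_1$, except with probability $\beta_0$. Theorem 5 with $T+1$ groups then provides independent signed measures $\nu_0,\dots,\nu_T$ on the metric space. Each has total mass one and, for every fixed measurable set $A$,
$$\Pr\big[\nu_j(A)\ge1/2\big]\le8\Pr[\tilde\theta\in A].\tag{6}$$

*Shrinking the list.* At stage $j=0,\dots,T-1$, the server has a nonempty list with $|\mathcal L_j|\le M_j$; otherwise it gives up. It draws $\lceil2\sqrt{M_j}/\delta\rceil$ independent partitions of the space as follows.

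Each $a\in\mathcal L_j$ receives an independent exponential variable $E_a$ with mean $4r_1/\log M_j$. A point $z$ joins the cell of the $a$ that maximizes $E_a-\operatorname{dist}(z,a)$, with ties broken in a fixed order. The list $\mathcal L_{j+1}$ consists of those $a$ whose cell has $\nu_j$-mass above $1/2$ in at least one partition.

Condition on the earlier stages. By (6), each partition contributes at most $8$ points in expectation. So $\mathbb E|\mathcal L_{j+1}|\le24\sqrt{M_j}/\delta$, and $|\mathcal L_{j+1}|\le M_{j+1}$ except with probability $\delta$.

Call a partition *good* if all $E_a\le8r_1$ and the maximizer at $z=\theta$ wins by more than $2r_1$. For every real $x$,
$$\Pr[E_a>x+2r_1]\ge M_j^{-1/2}\Pr[E_a>x].$$
Condition on the other variables, apply this inequality, and sum over $a$. This shows that the winning margin exceeds $2r_1$ with probability at least $M_j^{-1/2}$. Some $E_a$ exceeds $8r_1$ with probability at most $M_j^{-1}$. So a partition is good with probability at least $M_j^{-1/2}/2$, and some partition is good except with probability $e^{-1/\delta}\le\delta$.

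In the first good partition, the winner's cell contains $B(\theta,r_1)$. The winner is within $\operatorname{dist}(\theta,\mathcal L_j)+8r_1$ of $\theta$. By (6), applied to the complement of its cell, it enters $\mathcal L_{j+1}$ except with probability $8\beta_0\le\delta$.

*Selecting the output.* Except with probability $3T\delta$, we have
$$|\mathcal L_T|\le2M_*,\qquad\operatorname{dist}(\theta,\mathcal L_T)\le\rho:=2r+8Tr_1 .$$
The server outputs any $a\in\mathcal L_T$ with $\nu_T(B(a,\rho+r_1))>1/2$.

By (6) and a union bound, except with probability $16M_*\beta_0=\delta$, every candidate within $\rho$ of $\theta$ passes this test and none farther than $\rho+2r_1$ does. The error is then at most $(24T+8)r\le32Tr$. The total failure probability is at most $(3T+1)\delta\le\beta$. ∎

### C.3 Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8.* Let $d$ be the power of two in $[16k,32k)$, and identify $[d]$ with $\mathbb F_2^{\log_2d}$. Let $\alpha=\sqrt{k\log(2k)/v}\le1$. For $s\ne0$, define
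$$P_s(x)=\frac{1+\alpha(-1)^{\langle s,x\rangle}}d,\qquad\theta(P_s)=e_s\in\mathbb R^d .$$

*Upper bound.* Under $(P_s+U)/2$, a nontrivial character $(-1)^{\langle s',x\rangle}$ has mean $\alpha/2$ if $s'=s$ and mean $0$ otherwise. Take $m=\lceil32\log(6d)/\alpha^2\rceil$ samples. By Hoeffding's inequality and a union bound, the largest empirical mean identifies $s$ with probability at least $2/3$. Since $dm=O(v)$ and $N_{\boldsymbol\varepsilon}(d)\ge N_{\boldsymbol\varepsilon}(k)$, Corollary 12 with $r=0$ gives the first claim.

*Lower bound.* Let $Q$ be $\varepsilon$-LDP. Fact A.1 and the bound $Q_x\le d\cdot QU$ give $\chi^2(Q_x\|QU)\le\min\{\kappa(\varepsilon),d-1\}$. By Parseval's identity,
$$\frac1{d-1}\sum_{s\ne0}\chi^2(QP_s\|QU)=\frac{\alpha^2}{d-1}\,\mathbb E_{x\sim U}\,\chi^2(Q_x\|QU)\le\frac{\alpha^2}k\min\{\kappa(\varepsilon),k\}.$$

KL divergence is at most $\chi^2$ divergence and adds over independent messages. So, for uniform $s\neq0$, the mutual information between $s$ and the transcript is at most
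$$\alpha^2N_{\boldsymbol\varepsilon}(k)/k\le\tfrac14\log(2k).$$
By Fano's inequality, $s$ is recovered with probability at most
$$\frac{\frac14\log(2k)+\log2}{\log(d-1)}\le\frac14+\frac{\log2}{\log15}<\frac23 .$$
An estimate with squared error below $1/2$ would identify $s$. This proves the second claim. ∎

*Proof of Corollary 9.* The upper bound follows from Theorem 6. For the lower bound, fix $k$ and put $v=mN_{\boldsymbol\varepsilon}(k)/C_2$. For large $m$, Theorem 8 gives a problem whose minimax quantile is zero under $m\cdot\boldsymbol\varepsilon$. Its minimax quantile is positive under $\lceil Rm\rceil\cdot\boldsymbol\varepsilon'$ unless $\lceil Rm\rceil N_{\boldsymbol\varepsilon'}(k)>v/4$. Let $m\to\infty$ and take the supremum over $k$. ∎

### C.4 Proof of Theorem 10

The single user reports her input with probability $1/2$, and a uniform point of $[d]\times\{\pm1\}$ otherwise. This channel has $e^\varepsilon=2d+1$, and its output lies in the support with probability $3/4$.

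For the lower bound, let $\sigma$ be uniform, and let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ flipped. For a $1$-LDP channel $Q$, the likelihood ratio between $QP_\sigma$ and $QP_{\sigma^{(j)}}$, taken in either order, differs from $1$ by at most $(e-1)/d\le2/d$. So its logarithm lies in $[-2/d,2/d]$ and has mean in $[0,4/d^2]$ under $QP_\sigma$.

Let $\Lambda_j$ be the log-likelihood ratio of the whole transcript $Y$ between $\sigma$ and $\sigma^{(j)}$. Given $\sigma$, it is a sum of $n$ independent terms of this kind. Hoeffding's lemma and the maximal inequality for subgaussian variables give
$$\mathbb E\max_j|\Lambda_j|\le\frac{4n}{d^2}+\frac2d\sqrt{2n\log(2d)}\le0.52 .$$

We also have $|\mathbb E[\sigma_j\mid Y,\sigma_{-j}]|=|\tanh(\Lambda_j/2)|\le|\Lambda_j|/2$. Hence the success probability of any protocol, averaged over $\sigma$, is at most
$$\frac12+\frac12\,\mathbb E\max_j\big|\mathbb E[\sigma_j\mid Y]\big|\le\frac12+\frac14\,\mathbb E\max_j|\Lambda_j|\le0.63<\frac23 .\qquad∎$$
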